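\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\He}{\mathsf{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\fin}{\hfill$\Box$\medskip}
\newcommand{\sect}[2]{\bigskip\setcounter{section}{#1}\setcounter{subsection}{0}%
\centerline{\large #1. #2}\medskip}

\title{\bf Minimax rates of mode regression for classes of smooth
functionals of discretely observed ergodic curves}
\author{Claude}
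\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{quote}
\noindent{\bf Abstract} - The conditional mode of a functional $\varphi(Z)$
of a response curve is usually estimated as if the curve were fully observed.
We find the minimax rate when each curve is read, without noise, at only $m$
times chosen independently of the data and of $\varphi$. The curves are
$\alpha$-H\"older, and $\varphi$ ranges over the functionals of smoothness
$k\ge1$ whose derivatives are $L^2$-bounded in one argument. The conditional
density has smoothness $s\ge2$ and a nondegenerate mode. The data are
stationary and ergodic, and satisfy a recurrence condition and a Markov-type
condition. Apart from the bias due to the covariate, $N$ neighbouring curves
give an error of order $b^{s-1}$. On the best fixed grid,
$b=N^{-1/(2s+1)}+m^{-\alpha/(s+1)}$, whatever $k$ is. For $\alpha\ge1/2$, the
best design is random and replaces the last term by $m^{-k\alpha/(s+1)}$ plus
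an explicit term not exceeding $m^{-\alpha-1/2}$; the bounds match up to
constants for all $N$ and $m$. For $\alpha<1/2$, new terms appear, one for
each nonlinear term of the Taylor expansion of $\varphi$, and the bounds match
up to logarithmic factors. We also obtain the rates for the mean of
$\varphi(Z)$ from independent curves, and almost sure bounds that are uniform
over totally bounded classes of functionals.
\end{quote}

\sect{1}{INTRODUCTION}

\noindent Consider a stationary ergodic sequence $(X_i,Z_i)_{i\ge1}$ in which
the covariate $X_i$ belongs to a semi-metric space $(E,d)$ and the response
$Z_i$ is a curve on $[0,1]$, such as the electricity demand during day $i$.
For a real functional $\varphi$, write $g_\varphi(\cdot|x)$ for the density of
$\varphi(Z_i)$ given $X_i=x$, and
$$\Theta_\varphi(x)=\arg\max_{y\in S}g_\varphi(y|x)$$
for its mode on a known interval $S$. Chaouch, La\"ib and Louani (2014)
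studied a kernel estimator of $\Theta_\varphi(x)$, uniformly over a class of
functionals, and used it to forecast daily peaks and consumed energy.

Their theory takes the numbers $\varphi(Z_i)$ as observed, whereas their data
consist of $48$ readings a day. The difference matters for the mode, because
a very small error in $\varphi(Z_i)$ can move it appreciably. This paper
determines how well the mode can be estimated from $m$ readings per curve, and
how the reading times should be chosen when one data set must serve a whole
class of functionals.

Our estimator $\hat\Theta_{\varphi,n}(x)$ maximizes over $S$ the function
\begin{equation}\label{est}
\hat g(y)=\frac1N\sum_{i=1}^nI_i\Gamma_i(y),\qquad
\Gamma_i(y)=\frac1{2\pi}\operatorname{Re}\int
e^{-\ii\omega y}\hat H(b\omega)\Phi_i(\omega)\,d\omega .
\end{equation}
Here $I_i$ selects the first $N$ days with $d(X_i,x)\le h$. The kernel $H$ has
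a smooth even Fourier transform $\hat H$, equal to $1$ near $0$ and supported
in $[-1,1]$. The function $\Phi_i(\omega)$ is a nearly unbiased substitute for
$e^{\ii\omega\varphi(Z_i)}$, computed from the readings of day $i$.

Suppose that the curves, the functional and the density have smoothness
$\alpha$, $k$ and $s$, in the sense of Section 2. Apart from the bias due to
$h$, the minimax error is of order $b^{s-1}$ with
$$b=N^{-\frac1{2s+1}}+m^{-\frac{\alpha}{s+1}}$$
if all curves are read on one grid. If the times may be random and
$\alpha\ge1/2$, it is of order $b^{s-1}$ with
$$b=N^{-\frac1{2s+1}}+m^{-\frac{k\alpha}{s+1}}
+\frac{\sigma}{\sqrt{\min\{m,\log(e+N\sigma^{2s+1})\}}},
\qquad\sigma=m^{-\alpha-\frac12}.$$
Thus the smoothness of the functional is useless on a grid, while under random
reading it multiplies the smoothness of the curves. For example, with
$\alpha=1/2$, $s=2$, $k\ge6$ and no covariate, the full-curve rate $n^{-1/5}$
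requires of the order of $n^{6/5}$ readings per curve on a grid, and only
$n^{1/5}$ with the best design. For $\alpha<1/2$ the picture changes: a term of
order $j$ in the Taylor expansion of $\varphi$ may depend on fine details of
the curve that no $j-1$ readings reveal. Each order then contributes a term of
its own, and we obtain the rate up to logarithmic factors.

\medskip
For fully observed data, functional mode regression is surveyed in Ferraty and
Vieu (2006), and the martingale treatment of ergodic data follows La\"ib and
Louani (2011). The rate $N^{-(s-1)/(2s+1)}$ for a mode is classical; see
Tsybakov (1990). For discretely observed curves, the passage from sparse to
dense sampling has been studied for the mean curve (Cai and Yuan (2011),
Berger {\it et al.} (2023)), principal components (Hall {\it et al.} (2006),
Yan and Yao (2026b)) and linear regression (Yan and Yao (2026a)). These works
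allow measurement noise, which we do not, and Cai and Yuan already show that
random times can beat a common grid. Their targets are determined by the first
two moments of the process. The law of $\varphi(Z)$ is not, and we know of no
minimax theory for it over classes of functionals. The closest results are
those of Tian {\it et al.} (2017) and Vinayak {\it et al.} (2019), who recover
the distribution of the biases of $N$ coins, each tossed $m$ times, at the
rates $1/m$ and $(m\log N)^{-1/2}$. The last term displayed above is the
counterpart of their phenomenon.

Several of our tools come from elsewhere. Interpolating and then sampling the
residual is due to Bakhvalov (1959), and randomizing over resolution levels
follows Rhee and Glynn (2015). Unbiased estimation of Taylor polynomials, and
hard functionals built from bumps, appear in Ibragimov {\it et al.} (1986) and
Nemirovski (2000). The Poisson product of Lemma \ref{poisson} is used by Beskos
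{\it et al.} (2006). The form of (\ref{est}) and one of the lower bounds are
borrowed from deconvolution (Stefanski and Carroll (1990), Fan (1991)). Lemma
\ref{tensor} is inspired by the Forrelation problems of query complexity
(Aaronson and Ambainis (2018), Tal (2020)), where the exponent $1-1/j$ also
occurs.

\sect{2}{RESULTS}

\noindent For $a>0$ and $r=\lceil a\rceil-1$, put
$|f|_a=\sup_{t\ne t'}|f^{(r)}(t)-f^{(r)}(t')|/|t-t'|^{a-r}$. Fix real numbers
$\alpha,\beta,\kappa>0$, $k\ge1$, $s\ge2$ and $L\ge2$. Let $F$ be the set of
curves $z$ on $[0,1]$ with $|z|_\alpha\le1$ and $\|z^{(r)}\|_\infty\le1$ for
the integers $1\le r<\alpha$.

Let $\C_k$ be the class of measurable functionals $\varphi$, defined on bounded
Borel functions, with the following property. At every $z_0$ there are
symmetric $j$-linear forms $D_j$, $1\le j<k$, measurable in $z_0$, such that
\begin{gather}
|D_j[f_1,\dots,f_j]|\le L\|f_1\|_2\|f_2\|_\infty\cdots\|f_j\|_\infty,
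\label{form}\\
\Big|\varphi(z_0+f)-\varphi(z_0)-\sum_{1\le j<k}D_j[f,\dots,f]\Big|
\le L\|f\|_\infty^k\quad\mbox{if }\|f\|_\infty\le1.\label{taylor}
\end{gather}

Let $\F_i$ be generated by the first $i$ pairs, and $\G_i$ by $\F_i$ and
$X_{i+1}$. Fix $x\in E$ and a function $\phi:(0,1]\to(0,1]$, and set
$p_i(h)=\PP(d(X_i,x)\le h\,|\,\F_{i-1})$. We normalize $S=[-1/2,1/2]$. The
model consists of the stationary ergodic processes and functionals satisfying
{\bf A1}--{\bf A4}.

\begin{enumerate}
\item[\bf A1] For every $h\in(0,1]$,
$\PP\big(\sum_{i\le n}p_i(h)\ge n\phi(h)\big)\ge0.95$.
\item[\bf A2] $Z_i\in F$ and $\varphi\in\C_k$.
\item[\bf A3]
(i) $g_\varphi(\cdot|x)\le L$ and $|g_\varphi(\cdot|x)|_s\le L$.\\
(ii) $\Theta=\Theta_\varphi(x)$ is interior to $S$, and
$(\Theta-y)g_\varphi'(y|x)\ge\kappa(y-\Theta)^2$ on $S$.\\
(iii) $\|g_\varphi(\cdot|x')-g_\varphi(\cdot|x)\|_\infty\le Ld(x,x')^\beta$
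for all $x'$.
\item[\bf A4] Given $\G_{i-1}$, the variable $\varphi(Z_i)$ has density
$g_\varphi(\cdot|X_i)$.
\end{enumerate}
The lower bounds also need the model to be rich enough. With $\mathfrak n$ the
standard normal density, this is ensured by the following condition.
\begin{enumerate}
\item[\bf A5] $\kappa\le1/8$, $L\ge|\mathfrak n|_s+1$, and some law $P_X$ on
$E$ satisfies $\phi(h)\le P_X\{d(\cdot,x)\le h\}\le L\phi(h)$ for all
$h\in(0,1]$.
\end{enumerate}

\noindent{\bf Comments on the hypotheses.} Condition {\bf A1} is a one-sided,
finite-sample form of the conditional small ball condition of Chaouch
{\it et al.} (2014). The upper bounds use it only at the chosen $h$. Condition
{\bf A4} corresponds to their Markov-type hypothesis, and no mixing is
assumed. The class $\C_1$ contains every functional that is $L$-Lipschitz for
the uniform norm, including the peak $\sup_tz(t)$. Condition (\ref{form}) is
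weaker than boundedness on $L^2$ in all arguments, which would fail for
$\int z^3$; see Section 3. The covariate is observed exactly, and the
estimators may use the parameters of the model.

\medskip
A {\it design} is a random array $(t_{i1},\dots,t_{im})_{i\le n}$ of times,
independent of the process. It is a {\it grid} if it is deterministic and the
same for all $i$. One observes the covariates, the design together with the
random variables generating it, and the values $Z_i(t_{ij})$. Let
$\mathcal R_{n,m}$ be the infimum of the numbers $\varepsilon$ for which there
are a single design and estimators $\hat\Theta_\varphi$, $\varphi\in\C_k$, such
that
$$\PP\big(|\hat\Theta_\varphi-\Theta_\varphi(x)|>\varepsilon\big)\le1/4$$
throughout the model. Define $\mathcal R^{\rm grid}_{n,m}$ in the same way,
allowing only grids. Below, $c$, $C$ and the constants implied by $\asymp$
depend only on $\alpha,k,s,L,\kappa$.

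The mechanism is easiest to see for an expectation. Let
$\mathcal R^{\rm mean}_{n,m}$ be the analogous risk for estimating
$\E\varphi(Z)$, $\varphi\in\C_k$, from $n$ independent copies of a curve
$Z\in F$ with $\Var\varphi(Z)\le1$.

\begin{proposition}\label{mean}
For all $n,m\ge1$, we have
$c\rho\le\mathcal R^{\rm mean}_{n,m}\le C\rho\log^C(3m)$, where
$$\rho=n^{-1/2}+m^{-k\alpha}+\sum_{2\le j<k}(nm^j)^{-\frac{j\alpha}{j-1}}.$$
If $\alpha\ge1/2$, then
$\mathcal R^{\rm mean}_{n,m}\asymp n^{-1/2}+m^{-k\alpha}$.
\end{proposition}

For the mode, put
$$\sigma=m^{-\alpha-\frac12},\qquad
\ell_N=\min\{m,\log(e+N\sigma^{2s+1})\},\qquad
e_j=\frac{j\alpha}{j\alpha+(s+1)(j-1)},$$
and define, for real $N>0$,
\begin{align*}
b_{\rm grid}(N)&=N^{-\frac1{2s+1}}+m^{-\frac\alpha{s+1}},\\
b_{\rm lin}(N)&=N^{-\frac1{2s+1}}+\sigma\ell_N^{-1/2},\\
b_{\rm reg}(N)&=b_{\rm lin}(N)+m^{-\frac{k\alpha}{s+1}},\\
b_{\rm rough}(N)&=N^{-\frac1{2s+1}}+\sigma+m^{-\frac{k\alpha}{s+1}}
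+m^{-4\alpha}+\sum_{2\le j<k}(Nm^j)^{-e_j}.
\end{align*}
For any of these functions $b_\bullet$, the rate that accounts for the
covariate is
$$\Psi_n(b_\bullet)=\min\Big\{1,\ \inf_{0<h\le1}
\big[h^{\beta/s}+b_\bullet(n\phi(h))\big]\Big\}^{s-1}.$$

\begin{theorem}\label{main}
In the model {\bf A1}--{\bf A4}, and under {\bf A5}, the following hold for all
$n,m\ge1$.
\begin{enumerate}
\item[(i)] For every $\alpha>0$,
$\mathcal R^{\rm grid}_{n,m}\asymp\Psi_n(b_{\rm grid})$.
\item[(ii)] If $\alpha\ge1/2$, then
$\mathcal R_{n,m}\asymp\Psi_n(b_{\rm reg})$.
\item[(iii)] If $\alpha<1/2$, then, with $\Lambda=\log(8nm)$,
$$\Lambda^{-C}\Psi_n(b_{\rm rough})\le\mathcal R_{n,m}
\le\Lambda^C\Psi_n(b_{\rm rough}).$$
\end{enumerate}
The upper bounds do not need {\bf A5}. The lower bounds already hold for
independent data.
\end{theorem}

\begin{rem}\rm
Take $\phi\equiv1$ and $\alpha\ge1/2$. The rate $n^{-(s-1)/(2s+1)}$ is
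attainable if and only if $m$ is at least of order $n^{\gamma/(2s+1)}$, where
$$\gamma=\frac{s+1}\alpha\ \mbox{ for grids},\qquad
\gamma=\max\Big\{\frac2{2\alpha+1},\frac{s+1}{k\alpha}\Big\}\
\mbox{ for general designs}.$$
For fixed $m$ and all large $n$, the minimax error is of order
$(m^{-\alpha-1}+m^{-k\alpha/(s+1)})^{s-1}$.
\end{rem}

\begin{rem}\rm
In Proposition \ref{mean}, the terms of orders $j$ and $j+1$ cross at
$m=n^{1/(j^2-j-1)}$, that is, at $n$, $n^{1/5}$, $n^{1/11}$ and so on. Any
given order dominates the whole rate in some range once $\alpha$ is small and
$k$ is large. Rough curves can therefore exhibit arbitrarily many sampling
regimes.
\end{rem}

\begin{rem}\rm
The lower bounds concern the worst functional in $\C_k$, which may depend on
$n$ and $m$. A particular functional, such as the peak, may be easier. The
functionals used for (i) and (ii) do not depend on the design, so those bounds
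hold even for designs tailored to $\varphi$. We do not claim this for (iii).
\end{rem}

\subsection{Strong consistency uniformly over a class}

Let $\N(\eta,\C)$ be the least number of balls of radius $\eta$, centred in
$\C$, that cover a class $\C$ for the distance
$\sup_{z\in F}|\varphi(z)-\varphi'(z)|$.

\begin{corollary}\label{unif}
Let $\alpha\ge1/2$, and let {\bf A2}--{\bf A4} hold for every $\varphi\in\C$.
Take any $m=m_n$ and $h_n,\eta_n\in(0,1]$ such that, almost surely,
$\sum_{i\le n}p_i(h_n)\ge n\phi(h_n)$ for all large $n$, and
$$N_n:=\frac{n\phi(h_n)}{\log(n\N(\eta_n,\C))}\to\infty.$$
Then there are designs and estimators for which
$$\sup_{\varphi\in\C}|\tilde\Theta_{\varphi,n}(x)-\Theta_\varphi(x)|
=O_{a.s.}\Big(\big[h_n^{\beta/s}+\eta_n^{1/(s+1)}
+b_{\rm reg}(N_n)\big]^{s-1}\Big).$$
\end{corollary}

\sect{3}{APPLICATIONS TO ENERGY FUNCTIONALS}

\subsection{Consumed energy}

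The energy used during a time window, and the energy $\int(z-a)_+$ used above
a capacity $a$, have the form
\begin{equation}\label{integral}
\varphi(z)=\int_0^1\psi(t,z(t))\,dt,
\end{equation}
where $\psi(\cdot,0)$ is integrable and $\psi$ is $L$-Lipschitz in its second
argument. These functionals need neither further smoothness nor a restriction
on $\alpha$.

\begin{corollary}\label{energy}
Replace $\C_k$, in {\bf A2} and in the definition of the risks, by the class
(\ref{integral}) or by the single functional $\int_0^1z$. Under {\bf A5}, for
every $\alpha>0$,
$$\mathcal R_{n,m}\asymp\Psi_n(b_{\rm lin}),\qquad
\mathcal R^{\rm grid}_{n,m}\asymp\Psi_n(b_{\rm grid}).$$
\end{corollary}

So the polynomial gap between fixed and random times is already present for
the total daily energy.

\subsection{Nonadditive functionals and storage}

If $W\in L^2$ and $\psi$ has bounded derivatives, then $\int W\psi(z)$ belongs
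to $\C_k$ for a suitable $L$, with
$D_j=\int W\psi^{(j)}(z_0)f_1\cdots f_j/j!$. By the chain rule, so does any
function with bounded derivatives of finitely many such integrals. For curves
with values in a compact subset of $(0,\infty)$, this covers the functionals
$\int Wz^p$ of Chaouch {\it et al.} (2014), the $L^p$ norms and their ratios.

The charge $v$ of a battery driven by the load can be modelled by
$v'(t)=\psi(v(t),z(t))$ with $v(0)$ given, and $\varphi(z)=v(1)$ is its final
charge. Suppose that $\psi$ has bounded derivatives of all orders. The $j$th
variation of $v$ solves a linear equation. In each of its forcing terms, $f_1$
occurs once, either as the factor $f_1(t)$ or inside a variation of lower
order. Induction and Gronwall's inequality give (\ref{form}) for every $j$,
hence also (\ref{taylor}). The upper bounds of Theorem \ref{main} thus apply
for every $k$, with $L$ depending on $k$.

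\sect{4}{PROOFS}

\noindent We first construct the functions $\Phi_i$. In Lemmas \ref{probe},
\ref{poisson} and \ref{rough}, the curve $z\in F$ is fixed, expectations refer
to the reading times, and $m$ exceeds a large constant. The times are drawn
independently on different days, and their law never depends on $\varphi$.

Put $q=\lceil\alpha\rceil$, $K_0=\lfloor m/(2q)\rfloor$ and $K_l=2^lK_0$. Cut
$[0,1]$ into $K_l$ equal cells. Let $z_l$ be the piecewise polynomial of degree
less than $q$ that interpolates $z$ at $q$ equally spaced points of each cell.
Then $\|z-z_l\|_\infty\le CK_l^{-\alpha}$, and $r_l=z_l-z_{l-1}$ obeys the same
bound. At most $m/2$ readings determine $z_0$, and $2q$ readings determine
$r_l$ on one cell of level $l$.

Let $\mathcal I$ be the set of tuples $\iota=(l_1,\dots,l_j)$ with $1\le j<k$
and $1\le l_i\le l_*:=\lceil k\log_2m\rceil$. Put $M=|\mathcal I|+1\le C\log^km$.
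With $D_j$ taken at $z_0$, set
$$R_\iota=D_j[r_{l_1},\dots,r_{l_j}],\qquad
\Pi_\iota=K_{l_1}\cdots K_{l_j},\qquad R=\sum_{\iota\in\mathcal I}R_\iota.$$
Since $\|z-z_{l_*}\|_\infty\le Cm^{-k\alpha}$, conditions (\ref{form}) and
(\ref{taylor}) give
\begin{equation}\label{dec}
|\varphi(z)-\varphi(z_0)-R|\le Cm^{-k\alpha},\qquad
|R_\iota|\le C\Pi_\iota^{-\alpha}.
\end{equation}

\begin{lemma}\label{probe}
(i) For an integer $1\le\nu\le K_0$, at most $2qk\nu$ further readings give an
unbiased estimator $\hat R_\iota$ of $R_\iota$ with
$$\Var\hat R_\iota\le C\,\Pi_\iota^{1-1/j-2\alpha}\nu^{-j}.$$
(ii) If $\alpha\ge1/2$, at most $2qk$ further readings give a variable $Y$ with
$\E Y=R$ and $\E Y^2\le Cm^{-2\alpha}$.
\end{lemma}

\noindent{\it Proof.} (i) By symmetry, assume $l_1\le\dots\le l_j$. If $J$ is a
uniform random cell of level $l$, then $K_lr_l\one_J$ has mean $r_l$. Let
$r_{l_i}+\epsilon_i$ be the average of $\nu$ independent such functions of level
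$l_i$, independently for $i\le j$, and put
$\hat R_\iota=D_j[r_{l_1}+\epsilon_1,\dots,r_{l_j}+\epsilon_j]$. For a linear
form $T$ and $l=l_i$,
\begin{equation}\label{signs}
\E\,T(\epsilon_i)^2\le\frac{K_l}\nu\sum_JT(r_l\one_J)^2
=\frac{K_l}\nu\,\E\,T(r_l^*)^2,
\end{equation}
where $r_l^*$ is $r_l$ multiplied by an independent random sign on each cell.
Note that $\|r_l^*\|_\infty=\|r_l\|_\infty$. If moreover $T(f)=\int wf$ with
$w\in L^2$, the Cauchy--Schwarz inequality on each cell gives
\begin{equation}\label{weak}
\E\,T(\epsilon_i)^2\le\nu^{-1}\|w\|_2^2\|r_l\|_\infty^2.
\end{equation}
Expand $\hat R_\iota-R_\iota$ according to the nonempty set $U$ of positions
occupied by an error $\epsilon_i$. Apply (\ref{signs}) successively to all
positions of $U$ except the largest. Then apply (\ref{weak}) and (\ref{form})
to the largest. The second moment of that term is at most
$$C\Pi_\iota^{-2\alpha}\nu^{-1}\prod_{i\in U,\ i<\max U}\frac{K_{l_i}}\nu
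\le C\,\frac{\Pi_\iota^{1-2\alpha}}{K_{l_j}\nu^j},$$
because every ratio $K_{l_i}/\nu$ is at least $1$. Finally,
$K_{l_j}\ge\Pi_\iota^{1/j}$.

(ii) If $k=1$, take $Y=0$. Otherwise write $|\iota|=\sum l_i$, draw $\iota$
with probability $\pi_\iota\ge c2^{-|\iota|/(2k)}$, and put
$Y=\hat R_\iota/\pi_\iota$ with $\nu=1$. As $\alpha\ge1/2$,
$$\E\hat R_\iota^2\le C(K_0^j2^{|\iota|})^{1-1/j-2\alpha}
\le CK_0^{-2\alpha}2^{-|\iota|/k}.$$
Hence $\E Y^2=\sum_\iota\E\hat R_\iota^2/\pi_\iota\le Cm^{-2\alpha}$.\fin

Call a function $\Phi$, computed from $m$ readings, {\it $(N,b)$-admissible} if
the following holds for each $z\in F$. Outside an event of probability at most
$1/(100n)$, it coincides with a random entire function $\Phi^*$ such that
$\Xi(\omega)=e^{-\ii\omega\varphi(z)}\Phi^*(\omega)$ satisfies
\begin{equation}\label{adm}
|\E\Xi(\omega)-1|\le Cb^s,\qquad\E|\Xi(\omega)|^2\le CNb^{2s+1}
\qquad(\omega\in\mathbb C,\ |\omega|\le2/b).
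\end{equation}
Changing $\varphi(z)$ by $O(b^{s+1})$ multiplies $\Xi$ by $1+O(b^s)$, and so
preserves (\ref{adm}).

\begin{lemma}\label{mode}
Assume {\bf A3} and {\bf A4}, with $Z_i\in F$. Let $1\le N\le n$ be an integer,
let $h^{\beta/s}\le b\le1$, and let $\Phi$ be $(N,b)$-admissible. Then the
maximizer of (\ref{est}) satisfies
$$\PP\Big(\sum_iI_i=N,\
|\hat\Theta_{\varphi,n}(x)-\Theta_\varphi(x)|>Cb^{s-1}\Big)\le0.11.$$
\end{lemma}

\noindent{\it Proof.} At a cost of $0.01$ in probability, replace each $\Phi_i$
by $\Phi_i^*$. For real $|\omega|\le1/b$, Cauchy's formula on a circle of radius
$1/b$ shows that each of the first two derivatives gains a factor $Cb$ in the
bounds on $|\E\Xi-1|$ and $(\E|\Xi|^2)^{1/2}$. Now
$$\Gamma'(y)=\frac1{2\pi}\operatorname{Re}\int
e^{-\ii\omega(y-\varphi(z))}(-\ii\omega)\hat H(b\omega)\Xi(\omega)\,d\omega.$$
Bound this integral directly, and also after two integrations by parts. With
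$H_b=b^{-1}H(\cdot/b)$ and $w_b(v)=b^{-2}(1+|v|/b)^{-2}$, we obtain for fixed $z$
\begin{align*}
|\E\Gamma'(y)-H_b'(y-\varphi(z))|&\le Cb^sw_b(y-\varphi(z)),\\
\E\Gamma'(y)^2&\le CNb^{2s+1}w_b(y-\varphi(z))^2.
\end{align*}

Let $\mathcal H_{i-1}$ be generated by $\G_{i-1}$ and the randomization of the
earlier days. Then $I_i$ is $\mathcal H_{i-1}$-measurable. On $\{I_i=1\}$, the
conditional density of $\varphi(Z_i)$ is at most $2L$ and is within $Lb^s$ of
$g=g_\varphi(\cdot|x)$. All moments of $H$ of positive order vanish, so
$\|H_b'*g-g'\|_\infty\le Cb^{s-1}$. Integrating the two bounds gives, on
$\{I_i=1\}$,
$$|\E[\Gamma_i'(y)|\mathcal H_{i-1}]-g'(y)|\le Cb^{s-1},\qquad
\E[\Gamma_i'(y)^2|\mathcal H_{i-1}]\le CNb^{2s-2}.$$
Martingale differences are orthogonal and $\sum I_i\le N$. Hence there is a
process $V\ge0$ with $\E V(y)\le Cb^{s-1}$ such that $|\hat g'-g'|\le V$ on
$\{\sum I_i=N\}$.

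On this event, let $u=|\hat\Theta-\Theta|$. From
$\hat g(\hat\Theta)\ge\hat g(\Theta)$ and {\bf A3}(ii) we get
$\int_{|y-\Theta|\le u}V\ge\kappa u^2/2$. By Markov's inequality, the
probability that $2^rt<u\le2^{r+1}t$ is at most $Cb^{s-1}/(2^rt)$. Sum over
$r\ge0$ and take for $t$ a large multiple of $b^{s-1}$.\fin

\begin{lemma}\label{poisson}
Suppose that a bounded number of further readings give a variable $Y$ with
$\E Y^2\le Cm^{-2\alpha}$ and $|\varphi(z)-\varphi(z_0)-\E Y|\le Cb^{s+1}$. If
$C_1b_{\rm lin}(N)\le b\le1$ with $C_1$ large, then an $(N,b)$-admissible
function exists.
\end{lemma}

\noindent{\it Proof.} Take $P\asymp m$ independent copies of $Y$, put
$\lambda=P/8$ and $\bar y=\E Y$, and define
$$\Phi(\omega)=e^{\ii\omega\varphi(z_0)}U(\omega),\qquad
U(\omega)=\sum_{p=0}^Pe^{-\lambda}\frac{\lambda^p}{p!}
\prod_{r=1}^p\Big(1+\frac{\ii\omega Y_r}\lambda\Big).$$
Since $b\ge C_1m^{-\alpha-1}$, we have $|\omega\bar y|\le\lambda$ for
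$|\omega|\le2/b$. As
$\E U=e^{-\lambda}\sum_{p\le P}(\lambda+\ii\omega\bar y)^p/p!$,
$$|e^{-\ii\omega\bar y}\E U-1|\le\sum_{p>P}\frac{(2\lambda)^p}{p!}
\le e^{-P+2e\lambda}\le e^{-P/4}\le Cb^s.$$
The Cauchy--Schwarz inequality for the Poisson weights gives
$$\E|U|^2\le\exp\big\{\lambda(\E|1+\ii\omega Y/\lambda|^2-1)\big\}
=|e^{\ii\omega\bar y}|^2\exp\{|\omega|^2\E Y^2/\lambda\}.$$
The last exponent is at most $C\sigma^2/b^2\le\ell_N/2$. With
$t=N\sigma^{2s+1}$,
$$e^{\ell_N/2}\le(e+t)^{1/2}\le C\max\{1,\ t\log^{-s-1/2}(e+t)\}
\le CNb^{2s+1}.$$
This proves (\ref{adm}).\fin

For rough curves, the fine-scale terms are too noisy to enter the Poisson
product. We keep only those products of them that matter for the bias.

\begin{lemma}\label{rough}
Let $\alpha<1/2$. If $\Lambda^{C_1}b_{\rm rough}(N)\le b\le1$ with $C_1$ large,
then an $(N,b)$-admissible function exists.
\end{lemma}

\noindent{\it Proof.} Put $b_0=b\Lambda^{-C_1}$ and $W=Nb_0^{2s+1}\ge1$, and
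define $\gamma\ge0$ by $b_0^{-s\gamma}=W$. Choose $P\asymp\Lambda$ with
$e^{-P/8}\le1/(100n)$ and $1/P!\le m^{-s}\le b_0^s$. Use Lemma \ref{probe}(i)
with $\nu=\lfloor m/(8qkMP)\rfloor$ to obtain $2P$ independent copies of the
family $(\hat R_\iota)$. The hypothesis forces $m\ge\Lambda^{C_1}$, so
$\nu\ge1$ and $\nu\ge m\Lambda^{-C}$. Here and below, $C$ does not depend on
$C_1$. Set
$$a_\iota=\Pi_\iota^{-\alpha}/b_0,\qquad
v_\iota=\Pi_\iota^{1-1/j-2\alpha}m^{-j}/b_0^2,$$
so that $|R_\iota|\le Cb_0a_\iota$ and
$\Var\hat R_\iota\le\Lambda^Cb_0^2v_\iota$. We claim that
\begin{equation}\label{trade}
v_\iota\le C\quad\mbox{if }a_\iota\ge1,\qquad
v_\iota\le Ca_\iota^{-\gamma}\quad\mbox{if }b_0^s\le a_\iota<1.
\end{equation}
For $j=1$, we have $v_\iota\le C\sigma^2/b_0^2\le C$ at all levels. For $j\ge2$,
both $\log a$ and $\log v$ are affine functions of $\log\Pi$, so it suffices to
check three real values of $\Pi$.
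\begin{itemize}
\item At $\Pi=K_0^j$, we have $v\le Cm^{-2j\alpha-1}/b_0^2\le C$.
\item At $a=1$, we have $\Pi=b_0^{-1/\alpha}\le m^4$, and so
$v\le m^{4(1-1/j)-j}\le1$.
\item At $a=b_0^s$, we have $v=b_0^{2s+1-1/e_j}m^{-j}\le W$, because
$b_0\ge(Nm^j)^{-e_j}$.
\end{itemize}
This proves (\ref{trade}).

Discard the terms with $a_\iota<b_0^s$. Their sum is at most
$CMb_0^{s+1}\le Cb^{s+1}$ in absolute value. Let $R'$ be the sum of the terms
with $a_\iota\ge1$, and $\hat R'$ its estimator. By (\ref{trade}), the standard
deviation of $\hat R'$ is at most $\tau=\Lambda^Cb_0$. By the Chebyshev and
Hoeffding inequalities, the median $\tilde R$ of the first $P$ copies of
$\hat R'$ is within $2\tau$ of $R'$, except with probability $e^{-P/8}$. To
define $\Phi^*$, we replace $\tilde R$ by $R'$ on that exceptional event. From
now on we condition on $\tilde R$.

Add an index $0$, with $a_0=1$, $R_0=R'-\tilde R$ and
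$\hat R_0=\hat R'-\tilde R$. Let $\mathcal J$ consist of $0$ and the indices with
$b_0^s\le a_\iota<1$. After enlarging the exponent in $\tau$,
$$|R_\iota|\le3\tau a_\iota,\qquad
(\E\hat R_\iota^2)^{1/2}\le3\tau a_\iota^{-\gamma/2}\qquad(\iota\in\mathcal J).$$
With the other $P$ copies, define
$\Phi(\omega)=e^{\ii\omega(\varphi(z_0)+\tilde R)}U(\omega)$, where
$$U(\omega)=\sum_{p=0}^P\frac{(\ii\omega)^p}{p!}
\sum_{\substack{\iota_1,\dots,\iota_p\in\mathcal J\\
a_{\iota_1}\cdots a_{\iota_p}\ge b_0^s}}
\hat R_{\iota_1}^{(1)}\cdots\hat R_{\iota_p}^{(p)}.$$
For $C_1$ large, $3\tau|\omega|\le1/M$ when $|\omega|\le2/b$. There are at most
$M^p$ tuples of length $p$. Independence and Minkowski's inequality give
$$(\E|U|^2)^{1/2}\le eb_0^{-s\gamma/2}=e\sqrt W.$$
Let $\Sigma=\sum_{\mathcal J}R_\iota$, so that $|\omega\Sigma|\le1$. The mean of
$U$ is the series of $e^{\ii\omega\Sigma}$ with some tuples omitted. Those with
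$\prod a_{\iota_r}<b_0^s$ contribute at most $eb_0^s$, and those with $p>P$ at
most $1/P!$. By (\ref{dec}),
$\varphi(z)=\varphi(z_0)+\tilde R+\Sigma+O(b^{s+1})$, and (\ref{adm})
follows.\fin

We turn to the lower bounds. Two laws $Q_0,Q_1$ on $F$ are called
{\it $b$-separated} for $\varphi$ if the corresponding densities $g_0,g_1$ of
$\varphi(Z)$ have three properties:
\begin{enumerate}
\item[(a)] $g_0$ is a mixture of the densities $\mathfrak n(\cdot-v)$,
$|v|\le1/10$;
\item[(b)] $\|(g_1-g_0)^{(r)}\|_\infty\le Cb^{s-r}$ for
$0\le r\le\lceil s\rceil$;
\item[(c)] $|g_1'(\theta_0)|\ge cb^{s-1}$ at the mode $\theta_0$ of $g_0$.
\end{enumerate}
We write $\He^2=\int(\sqrt{dP}-\sqrt{dQ})^2$ for the squared Hellinger
distance, and $\He_t^2$ for its value between the laws of the readings at
$t\in[0,1]^m$ under $Q_0$ and $Q_1$.

\begin{lemma}\label{two}
Assume {\bf A5}, and let $b\le1$ and $N=n\phi(b^{s/\beta})$. Let
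$(\varphi,Q_0,Q_1)$ be a possibly random triple in which $\varphi\in\C_k$ and
$Q_0,Q_1$ are $b$-separated. If $\E\He_t^2\le C/N$ for every $t$ that a design
can use, then the risk under that design is at least $cb^{s-1}$.
\end{lemma}

\noindent{\it Proof.} Take independent pairs with $X_i\sim P_X$. Under the first
hypothesis, $Z_i$ has law $Q_0$ and is independent of $X_i$. Under the second,
its law given $X_i=x'$ is $Q_0+\lambda(x')(Q_1-Q_0)$, where
$$\lambda(x')=\gamma\big(1-d(x,x')^\beta/b^s\big)_+$$
and $\gamma$ is a small constant. By (a), $|\theta_0|\le1/10$ and
$-2/5\le g_0''\le-1/5$ on $S$. By (b), $|g_1-g_0|_s\le C$. For small $\gamma$,
the density $g=g_0+\gamma(g_1-g_0)$ therefore satisfies $|g|_s\le L$,
$|g'(\theta_0)|\le1/40$ and $-1\le g''\le-1/8$ on $S$. The case $r=0$ of (b)
gives {\bf A3}(iii). So both hypotheses belong to the model, and by (c) their
modes differ by at least $c\gamma b^{s-1}$.

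The function $\lambda$ vanishes outside the ball of radius $b^{s/\beta}$. By
convexity and subadditivity of $\He^2$, its value for the two experiments,
averaged over the triple, is at most $\gamma LN\cdot C/N$. For small $\gamma$,
some realization of the triple thus gives a total variation distance below
$1/2$. Every test then errs with probability above $1/4$ under one of the
hypotheses.\fin

Fix a smooth $\chi$ supported in $(0,1)$ with $\|\chi\|_2=1$. For $u\in\R$,
$\xi\in[-1,1]^K$ and $0<\eta\le cK^{-\alpha}$, the curve
\begin{equation}\label{curve}
z_{u,\xi}(t)=u+\eta\sum_{a=1}^K\xi_a\chi(Kt-a+1)
\end{equation}
belongs to $F$. Its readings at $m$ given times are functions of $u$ and
$\xi_A$, where $A$ is a set of at most $m$ cells. For laws of $\xi$, let
$\He_A^2$ denote the squared distance between their marginals on $A$.

\begin{lemma}\label{pert}
Suppose that $\varphi(z_{u,\xi})=u+\Delta(\xi)$ with $|\Delta|\le1/10$, and let
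$b\le1/4$. Under $Q_0$, let $u\sim N(0,1)$ and $\xi\sim\mu_0$ be independent.

(i) Suppose that $\Delta$ has a symmetric law. Let $w$ be a fixed smooth odd
function with bounded derivatives, $|w|\le1$ and $w'(0)\ne0$. Then some $Q_1$
is $b$-separated from $Q_0$, with
$$\He_t^2\le b^{2s}\,\E\big[\E(w(\varphi(Z)/b)\,|\,u,\xi_A)^2\big].$$

(ii) Suppose that $|\Delta|\le b^{s+1}$ and
$\int\Delta\,d(\mu_1-\mu_0)\ge cb^{s+1}$ for a law $\mu_1$. Then some $Q_1$ is
$b$-separated from $Q_0$, with $\He_t^2\le b\,\He_A^2(\mu_0,\mu_1)$.
\end{lemma}

\noindent{\it Proof.} (i) Take $dQ_1=(1+b^sw(\varphi/b))\,dQ_0$. Then $g_0$ is
even and $g_1-g_0=b^sg_0w(\cdot/b)$, which gives (a)--(c). The stated bound is
the $\chi^2$ divergence between the laws of $(u,\xi_A)$.

(ii) Let $w$ be smooth and supported in $[-1,1]$, with $0\le w\le1/5$ and
$w(v)=(1-v^2)/5$ for $|v|\le1/2$. Keep the law of $u$. Given $u$, draw $\xi$
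from $\mu_1$ with probability $w(u/b)/\mathfrak n(u)\le1$, and from $\mu_0$
otherwise. Then
$$g_1(y)-g_0(y)=\int w\Big(\frac{y-\Delta}b\Big)\,d(\mu_1-\mu_0).$$
Subtracting $w(y/b)$ inside the integral proves (b). Since
$|\theta_0-\Delta|\le2b^{s+1}\le b/2$, we have
$g_1'(\theta_0)=\frac25b^{-2}\int\Delta\,d(\mu_1-\mu_0)$, which proves (c). The
bound on $\He_t^2$ follows from convexity and $\int w(u/b)\,du\le b$.\fin

To build nonlinear functionals, take $\int\chi=0$ and $\eta\le1/4$. The
functions $\sqrt K\chi(K\cdot-a+1)$ are orthonormal and orthogonal to the
constants. Let $\pi(z)\in\R^K$ be the coefficients of $z$ on them, so that
$\pi(z_{u,\xi})=\eta\xi/\sqrt K$. Suppose that the derivatives of
$f:\R^K\to\R$ of orders $1\le j<k$ have operator norm at most $1$, and that its
Taylor remainder at an increment $v$ is at most $|v|^k$. Then
\begin{equation}\label{lift}
\varphi(z)=\int_0^1z+f(\pi(z))
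\end{equation}
belongs to $\C_k$, and $\Delta(\xi)=f(\eta\xi/\sqrt K)$. We may always scale $f$
down. Fix a smooth $\vartheta:\R\to[0,1]$ equal to $1$ on $(-\infty,1/16]$ and
to $0$ on $[1/9,\infty)$. The derivatives of $v\mapsto\vartheta(|v|^2)$ are
bounded independently of the dimension.

\begin{lemma}\label{code}
Let $K=200m$ and $0<\varepsilon\le cm^{-k\alpha}$. There are a functional
(\ref{lift}) with $0\le\Delta\le\varepsilon$ and laws $\mu_0,\mu_1$ such that
$\Delta=0$ under $\mu_0$, $\Delta=\varepsilon$ under $\mu_1$, and
$\He_A^2(\mu_0,\mu_1)=0$ whenever $|A|\le m$.
\end{lemma}

\noindent{\it Proof.} Let $G$ be a uniform random $K\times(20m+1)$ matrix over
$\mathbb F_2$. The probability that it maps some nonzero vector to a word of
weight below $K/4$ is at most $2^{20m+1}e^{-K/8}$. The probability that some
$m$ rows of its first $20m$ columns are linearly dependent is at most
$(200e)^m2^{-20m}$. The sum is less than $1$, so we may fix $G$ with neither
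defect.

For $\zeta\in\{0,1\}$, let $\mu_\zeta$ be the law of $(-1)^{G(w,\zeta)}$ with $w$
uniform in $\mathbb F_2^{20m}$. Any $m$ coordinates are uniform under both laws.
The points $\eta\xi/\sqrt K$, for $\xi$ in either support, are at mutual
distance at least $\eta$. Take $\eta=cK^{-\alpha}$ and
$$f(v)=\varepsilon\sum_{\xi\in\operatorname{supp}\mu_1}
\vartheta\big(|v-\eta\xi/\sqrt K|^2/\eta^2\big).$$
The summands have disjoint supports, so the derivative of order
$r\le\lceil k\rceil$ is bounded by $C\varepsilon\eta^{-r}$. Interpolating between
the orders $\lceil k\rceil-1$ and $\lceil k\rceil$ bounds the remainder by
$C\varepsilon\eta^{-k}|v|^k\le|v|^k$.\fin

\begin{lemma}\label{tensor}
Let $2\le j<k$, put $c_0=\sqrt{2/\pi}$, and suppose that $\delta=m^j/K^{j-1}$ is
below a small constant. There are a random $j$-linear form $B$ on $(\R^K)^j$,
of norm at most $C$, and random laws $\mu_\pm$ on $(\{-1,1\}^K)^j$ with the
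following properties, where $T(\xi)=K^{-j/2}B[\xi^1,\dots,\xi^j]$.

(i) $T$ under $\mu_-$ has the law of $-T$ under $\mu_+$, and
$\int(T-c_0)^2d\mu_+\le4/K$.

(ii) $\E\He_A^2(\mu_+,\mu_-)\le C\delta$ for each set $A$ of at most $m$
coordinates.
\end{lemma}

\noindent{\it Proof.} Since $(m/K)^{j-1}\le\delta$, the ratio $m/K$ is small. Let
$G$ be an array of $K^j$ independent standard normal variables, let
$B=G/\sqrt K$, and put
$$f_a(\xi)=K^{-(j-1)/2}\sum_{a_1,\dots,a_{j-1}}
G_{a_1\dots a_{j-1}a}\,\xi^1_{a_1}\cdots\xi^{j-1}_{a_{j-1}}.$$
Under $\mu_\pm$, the blocks $\xi^1,\dots,\xi^{j-1}$ are independent and uniform,
and $\xi^j_a=\pm\sign f_a(\xi)$. Then $T=\pm K^{-1}\sum_a|f_a|$. For fixed
$\xi^1,\dots,\xi^{j-1}$, the $f_a$ are independent standard normal variables.
By Markov's inequality, (i) holds with probability at least $3/4$. A union
bound over $1/(2j)$-nets of the unit sphere gives $\|B\|\le C$ with probability
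at least $3/4$. We shall condition on both events, which at most doubles
expectations. It thus suffices to prove (ii) before conditioning.

Enlarge $A$ so that it has exactly $m$ coordinates in each block, and let $A_j$
be its part in the last block. The density of the marginal of $\mu_\pm$ with
respect to the uniform law is
$$\mathcal L(\xi_A)=\E\Big[\prod_{a\in A_j}
\big(1\pm\xi^j_a\sign f_a(\xi)\big)\,\Big|\,\xi_A,G\Big],$$
where the unobserved coordinates are uniform. Let $\xi,\xi'$ be two independent
completions of $\xi_A$, and put $o_i=\langle\xi^i,\xi'^i\rangle/K$ and
$o=o_1\cdots o_{j-1}$. The variables $f_a(\xi)$ and $f_a(\xi')$ have correlation
$o$, and these pairs are independent over $a$. Therefore
$$\E_G\mathcal L(\xi_A)^2=\E\big(1+\tfrac2\pi\arcsin o\big)^m.$$
The $o_i$ are independent copies of $m/K+\zeta$, where $K\zeta$ is a sum of
$K-m$ random signs. We use $|\frac2\pi\arcsin o|\le|o|$,
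$\frac2\pi\arcsin o\le\frac2\pi o+o^2$ and $e^t\le1+t+t^2e^{|t|}$. Since
$m\E o=\delta$, they give
$$\E_G\mathcal L^2-1\le\delta+2m^2\E\big[o^2e^{m|o|}\big]
\le\delta+2m^2(\E o^4)^{1/2}(\E e^{2m|o|})^{1/2}.$$
First,
$$m^2(\E o^4)^{1/2}\le Cm^2(m^2/K^2+1/K)^{j-1}\le C(\delta^2+\delta).$$
Second, by the arithmetic-geometric mean inequality and Jensen's inequality,
$$\E e^{2m|o|}\le\E e^{2m|o_1|^{j-1}}\le e^{C\delta}\,\E e^{Cm|\zeta|^{j-1}}.$$
The variable $\zeta$ is bounded by $1$ and is sub-Gaussian with variance factor
$1/K$. For $j=2$, the last expectation is at most $2e^{Cm^2/K}\le C$. For
$j\ge3$, it is at most $\E e^{Cm\zeta^2}\le2$, as $m/K$ is small. So both
marginals have expected $\chi^2$ divergence at most $C\delta$ from the uniform
law, and (ii) follows from the triangle inequality for $\He$.\fin

Use (\ref{curve}) with $jK$ cells and $\eta\asymp K^{-\alpha}$, and
(\ref{lift}) with $f(v)=cB[v^1,\dots,v^j]\vartheta(|v|^2)$. This gives a random
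$\varphi\in\C_k$ for which $\Delta$ is a multiple of $T$ and
\begin{equation}\label{gap}
|\Delta|\le K^{-j\alpha},\qquad
\int\Delta\,d(\mu_+-\mu_-)\ge cK^{-j\alpha}.
\end{equation}

\medskip
\noindent{\bf Proof of Proposition \ref{mean}.} For bounded $m$, replacing each
curve by a single reading changes $\varphi$ by at most $C$, which suffices. Let
$m$ be large. If $\alpha\ge1/2$, average $\varphi(z_0)+Y$ over the curves. By
(\ref{dec}) and Lemma \ref{probe}(ii), the bias is at most $Cm^{-k\alpha}$ and
the variance at most $C/n$.

For general $\alpha$, average $\varphi(z_0)+\sum\hat R_\iota$, where the sum is
over $\Pi_\iota\le\rho^{-1/\alpha}$ and $\nu=\lfloor m/(4qkM)\rfloor$. The bias
is at most $CM\rho$. The quantity $\Pi^{1-1/j-2\alpha}/(nm^j)$ is at most
$C\rho^2$ at $\Pi=K_0^j$ and at $\Pi=\rho^{-1/\alpha}$, hence also between these
values. Lemma \ref{probe}(i) bounds the variance by $C\rho^2\log^Cm$, and
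Chebyshev's inequality concludes.

The lower bound $cn^{-1/2}$ comes from constant curves with a normal level of
unknown mean. For the other terms, take $u=0$. Lemma \ref{code} gives
$cm^{-k\alpha}$. In Lemma \ref{tensor}, take
$K=\lceil C'(nm^j)^{1/(j-1)}\rceil$ with $C'$ large, so that $n\delta$ is small.
For any design, some realization of $B$ then makes the two experiments closer
than $1/2$ in total variation. By (\ref{gap}), the risk is at least
$cK^{-j\alpha}$.\fin

\noindent{\bf Proof of Theorem \ref{main}.} {\it Upper bounds.} Let $b_\bullet$
be the relevant function. Choose $h$ attaining the infimum in $\Psi_n$ within a
factor $2$, and put $N=\lceil n\phi(h)/2\rceil$. Then
$b_\bullet(N)\le Cb_\bullet(n\phi(h))$. Let $b$ be $h^{\beta/s}+b_\bullet(N)$
multiplied by $C_1$ in cases (i) and (ii), and by $\Lambda^{C_1}$ in case
(iii). Since $S$ has length $1$, we may assume $b\le1$. For large $C_1$, this
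forces $m$ to be large and $n\phi(h)\ge30$.

The process
$\exp\sum_{i\le r}\{(1-e^{-1})p_i(h)-\one_{d(X_i,x)\le h}\}$ is a
supermartingale. Consequently,
\begin{equation}\label{count}
\PP\Big(\sum_{i\le n}\one_{d(X_i,x)\le h}<\frac{n\phi(h)}2,\
\sum_{i\le n}p_i(h)\ge n\phi(h)\Big)\le e^{-n\phi(h)/8}.
\end{equation}
With {\bf A1}, this gives $\sum I_i=N$ with probability at least $0.9$. By Lemma
\ref{mode}, it remains to find an admissible $\Phi$. In case (i), take
$\Phi(\omega)=e^{\ii\omega\varphi(z_0)}$, since
$|\varphi(z)-\varphi(z_0)|\le Cm^{-\alpha}\le Cb^{s+1}$. In case (ii), combine
(\ref{dec}) with Lemmas \ref{probe}(ii) and \ref{poisson}. In case (iii), use
Lemma \ref{rough}.

\medskip
{\it Lower bounds.} Write $\Psi_n(b_\bullet)=b_*^{s-1}$. Put $b=c_1b_*$ in cases
(i) and (ii), and $b=c_1\Lambda^{-2}b_*$ in case (iii), with $c_1$ small. Let
$N=n\phi(b^{s/\beta})$. The definition of $b_*$ gives
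$b_\bullet(N)\ge b_*-b\ge b_*/2$. Hence one of the summands $\mathsf t$ of
$b_\bullet(N)$ satisfies $b\le c_2\mathsf t$, and even
$b\le c_2\Lambda^{-2}\mathsf t$ in case (iii), where $c_2$ is as small as we
wish. We verify the hypothesis of Lemma \ref{two} for each possible summand. In
Steps 1--3, $\varphi(z)=\int z$ and $\int\chi>0$.

\smallskip
{\it Step 1: $b\le N^{-1/(2s+1)}$.} Take constant curves and apply Lemma
\ref{pert}(i) with a compactly supported $w$. Then
$\He_t^2\le Cb^{2s+1}\le C/N$.

\smallskip
{\it Step 2: a grid, and $b\le c_2m^{-\alpha/(s+1)}$.} Among $K=2m$ cells, there
are $m$ with no grid point in their interior. Let $\mu_0$ and $\mu_1$ be the
point masses at $0$ and at the indicator of these cells. Choose $\eta$ so that
$\Delta=b^{s+1}$ under $\mu_1$. Lemma \ref{pert}(ii) gives $\He_t^2=0$.

\smallskip
{\it Step 3: $b\le c_2\sigma\ell_N^{-1/2}$.} This also covers the summand
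$\sigma$ in case (iii), since $\ell_N\le\Lambda$. Take $K=5m$ and independent
random signs $\xi_a$. Then $\Delta=\tau\sum\xi_a$, where any
$\tau\le cm^{-\alpha-1}$ is allowed. Enlarge $A$ to exactly $m$ cells and put
$V=u+\tau\sum_{a\in A}\xi_a$. Then
\begin{equation}\label{cos}
\E[\sin(\omega\varphi(Z)/b)\,|\,u,\xi_A]
=\sin(\omega V/b)\cos^{4m}(\omega\tau/b).
\end{equation}
If $\ell_N=m$, take $w=\sin$ and $\tau=\pi b/2$ in Lemma \ref{pert}(i), which
gives $\He_t^2=0$. Otherwise take $\tau=\frac b2\sqrt{\ell_N/m}$ and
$w(v)=\int\sin(\omega v)\varrho(\omega)\,d\omega$, where $\varrho$ is a smooth
probability density supported in $[1,2]$. For $\omega\in[1,2]$ we have
$\omega\tau/b\le1$, and so $\cos^{8m}(\omega\tau/b)\le e^{-\ell_N}$. The density
of $V$ is at most $1$. By (\ref{cos}) and Plancherel's identity,
$$\He_t^2\le Cb^{2s+1}e^{-\ell_N}
\le\frac{C\sigma^{2s+1}}{e+N\sigma^{2s+1}}\le\frac CN.$$

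\smallskip
{\it Step 4: $b\le c_2m^{-k\alpha/(s+1)}$.} Lemma \ref{code} with
$\varepsilon=b^{s+1}$ and Lemma \ref{pert}(ii) give $\He_t^2=0$.

\smallskip
{\it Step 5: $b\le c_2(Nm^j)^{-e_j}$ with $2\le j<k$.} By Step 1 we may assume
$Nb\ge1$. Take $K=\lceil b^{-(s+1)/(j\alpha)}\rceil$ in Lemma \ref{tensor}. This
is allowed because
$$\delta\le Nb\,\delta\le Nm^jb^{1/e_j}\le c_2.$$
By (\ref{gap}), Lemma \ref{pert}(ii) applies to $(\mu_-,\mu_+)$ and gives
$\E\He_t^2\le Cb\delta\le C/N$.

\smallskip
{\it Step 6: $\alpha<1/2$ and $b\le c_2\Lambda^{-2}m^{-4\alpha}$.} If $k\le2$,
Step 4 applies. Otherwise let $p=\lceil\Lambda\rceil$ and $K=C'm^2$, with $C'$ a
large integer. Take $p$ independent copies $(B_r,\mu_{r,\pm},T_r)$ of the objects
of Lemma \ref{tensor} with $j=2$, placed on disjoint groups of $2K$ cells. Take
$\eta\asymp(pK)^{-\alpha}$ and
$$f(v)=c'\vartheta(|v|^2)\sum_{r\le p}B_r[v^{r,1},v^{r,2}].$$
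The quadratic form is block diagonal, so its norm is at most $C$. By varying
$c'$, we obtain $\varphi\in\C_k$ with $\Delta=\tau\sum_rT_r$ and
$|\Delta|\le1/10$, for any $\tau\le cp^{-1-2\alpha}m^{-4\alpha}$. In particular,
we may take $\tau=\pi b/(2c_0)$.

Under $\mu_0$, draw independent random signs $\zeta_r$ and then, independently,
group $r$ from $\mu_{r,\zeta_r}$. The law of $\Delta$ is symmetric. Let $A_r$ be
the part of $A$ in group $r$. We have
$|e^{\ii\tau T_r/b}-\ii\zeta_r|\le2|T_r-c_0\zeta_r|$. If $p_\pm$ are the
marginals of $\mu_{r,\pm}$ on $A_r$, then
$$\E\big[\E(\zeta_r|\xi_{A_r})^2\big]
=\frac12\sum\frac{(p_+-p_-)^2}{p_++p_-}\le\He^2_{A_r}(\mu_{r,+},\mu_{r,-}).$$
Averaging also over $B_r$, Lemma \ref{tensor} gives
$$\E\big|\E(e^{\ii\tau T_r/b}|\xi_{A_r})\big|^2\le Cm^2/K\le e^{-1}.$$
Apply Lemma \ref{pert}(i) with $w=\sin$. By independence of the groups,
$\E\He_t^2\le e^{-p}\le1/n\le1/N$.

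\smallskip
In every case, Lemma \ref{two} bounds the risk from below by $cb^{s-1}$.\fin

\noindent{\bf Proof of Corollary \ref{unif}.} Write $\N=\N(\eta_n,\C)$,
$J=\lceil5\log(n\N)\rceil$ and $N=\lfloor n\phi(h_n)/(2J)\rfloor\asymp N_n$. Let
$b$ be a large multiple of the bracket in the statement; we may assume $b\le1$.
By (\ref{count}) and the Borel--Cantelli lemma, the days with
$d(X_i,x)\le h_n$ almost surely fill $J$ consecutive blocks of size $N$ for all
large $n$.

For each centre $\varphi'$ of an $\eta_n$-covering, compute the estimator of
Theorem \ref{main}(ii) on each block and take the median. Each block begins
after a stopping time, so the proof of Lemma \ref{mode} applies conditionally on
the earlier blocks. The probability that, for some centre, at least $J/2$
blocks are complete and have an error above $Cb^{s-1}$ is therefore at most
$$\N\,2^J(0.11)^{J/2}\le\N e^{-0.4J}\le n^{-2}.$$
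Almost surely, this happens only finitely often.

To any $\varphi\in\C$, assign the estimate of a centre $\varphi'$ within
$\eta_n$ of it. On $\{d(X_i,x)\le h_n\}$, the conditional distribution functions
of $\varphi(Z_i)$ and $\varphi'(Z_i)$ differ by at most $2L\eta_n$. Convolving
them with $H_b''$ and using {\bf A3} yields
$$\|g_\varphi'(\cdot|x)-g_{\varphi'}'(\cdot|x)\|_\infty
\le C(\eta_nb^{-2}+h_n^\beta b^{-1}+b^{s-1})\le Cb^{s-1}.$$
By {\bf A3}(ii),
$\kappa|\Theta_\varphi(x)-\Theta_{\varphi'}(x)|
\le|g_\varphi'(\Theta_{\varphi'}(x)|x)|\le Cb^{s-1}$.\fin

\noindent{\bf Proof of Corollary \ref{energy}.} For a uniform random time $t$,
the variable $Y=\psi(t,z(t))-\psi(t,z_0(t))$ satisfies
$\E Y=\varphi(z)-\varphi(z_0)$ and $|Y|\le Cm^{-\alpha}$. Lemma \ref{poisson}
applies, and the upper bounds follow as in Theorem \ref{main}. Steps 1--3 use
only the functional $\int z$ and hold for every $\alpha>0$. They give the lower
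bounds.\fin

\bigskip
\centerline{\large REFERENCES}
\begingroup\small\parindent=0pt\parskip=4pt

Aaronson, S. and Ambainis, A. (2018). Forrelation: a problem that optimally
separates quantum from classical computing. {\it SIAM J. Comput.} {\bf 47}.

Bakhvalov, N. S. (1959). On the approximate calculation of multiple integrals.
{\it Vestnik Moskov. Univ.} {\bf 4}.

Berger, M., Hermann, P. and Holzmann, H. (2023). From dense to sparse design:
optimal rates under the supremum norm for estimating the mean function in
functional data analysis. arXiv:2306.04550.

Beskos, A., Papaspiliopoulos, O., Roberts, G. O. and Fearnhead, P. (2006).
Exact and computationally efficient likelihood-based estimation for discretely
observed diffusion processes. {\it J. R. Stat. Soc. B} {\bf 68}.

Cai, T. T. and Yuan, M. (2011). Optimal estimation of the mean function based
on discretely sampled functional data: phase transition. {\it Ann. Statist.}
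{\bf 39}.

Chaouch, M., La\"ib, N. and Louani, D. (2014). Rate of uniform consistency for
a class of mode regression on functional stationary ergodic data. Application
to electricity consumption. arXiv:1407.1991.

Fan, J. (1991). On the optimal rates of convergence for nonparametric
deconvolution problems. {\it Ann. Statist.} {\bf 19}.

Ferraty, F. and Vieu, P. (2006). {\it Nonparametric Functional Data Analysis}.
Springer.

Hall, P., M\"uller, H.-G. and Wang, J.-L. (2006). Properties of principal
component methods for functional and longitudinal data analysis.
{\it Ann. Statist.} {\bf 34}.

Ibragimov, I. A., Nemirovskii, A. S. and Khasminskii, R. Z. (1986). Some
problems on nonparametric estimation in Gaussian white noise.
{\it Theory Probab. Appl.} {\bf 31}.

La\"ib, N. and Louani, D. (2011). Rates of strong consistencies of the
regression function estimator for functional stationary ergodic data.
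{\it J. Statist. Plann. Inference} {\bf 141}.

Nemirovski, A. (2000). Topics in non-parametric statistics.
{\it Lecture Notes in Math.} {\bf 1738}. Springer.

Rhee, C.-H. and Glynn, P. W. (2015). Unbiased estimation with square root
convergence for SDE models. {\it Oper. Res.} {\bf 63}.

Stefanski, L. A. and Carroll, R. J. (1990). Deconvoluting kernel density
estimators. {\it Statistics} {\bf 21}.

Tal, A. (2020). Towards optimal separations between quantum and randomized
query complexities. {\it Proc. 61st IEEE FOCS}.

Tian, K., Kong, W. and Valiant, G. (2017). Learning populations of parameters.
{\it Adv. Neural Inf. Process. Syst.} {\bf 30}.

Tsybakov, A. B. (1990). Recursive estimation of the mode of a multivariate
distribution. {\it Problems Inform. Transmission} {\bf 26}.

Vinayak, R. K., Kong, W., Valiant, G. and Kakade, S. M. (2019). Maximum
likelihood estimation for learning populations of parameters. arXiv:1902.04553.

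Yan, S. and Yao, F. (2026a). Functional linear regression from sparse to dense
designs: a pooling-ridge method and minimax optimality. arXiv:2608.25468.

Yan, S. and Yao, F. (2026b). Functional principal component analysis: minimax
optimality from sparse to dense designs and beyond. arXiv:2611.24228.

\endgroup
\end{document}
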